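\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\longthmtitle}[1]{\mbox{}\textbf{\textit{(#1).}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\bnabla}{\bar{\nabla}}
\newcommand{\bDelta}{\bar{\Delta}}

\title{Position-Free Self-Organization of Continuum Swarms\\
between Smooth Connected Domains in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Key words.} Self-organization, Distributed control,
Pseudo-localization, Density constraints, Measure-preserving maps

\medskip
\noindent\textbf{AMS subject classifications.} 93A16, 93C20, 35B40, 35R37, 58J35

\begin{abstract}
We construct distributed control laws that steer a continuum swarm in
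$\real^d$ from any smooth positive density on a bounded, connected,
smooth domain to a translate of any other. The dimension is arbitrary,
and the two domains may have different topologies. The agents have no
positions, indices or leader. They measure the local density, its
gradient and the boundary normal, communicate locally, and share an
orientation and a clock. Sensing and motion are noiseless. We prove
that the closed loop has a unique global solution, that the swarm never
intersects itself, and that its support and density converge
exponentially, in Hausdorff distance and in $L^p$, $p<\infty$, with
finite control effort. With a gain that is unbounded on two
initialization intervals, one law works for all initial configurations
and keeps the density within the range spanned by the initial and
target densities. With a constant gain, above a threshold that depends
on the data, the same holds up to any prescribed margin in the density
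bounds.
\end{abstract}

\section{Introduction}
A swarm self-organizes when rules that each agent applies to its
immediate surroundings produce a pattern on the scale of the whole
group. For a very large robotic swarm, the pattern is naturally
specified by a region and a density on it. The control problem is then
to move both the density and the free boundary of a continuous medium.
It is harder when the agents do not know where they are, since an agent
cannot then tell which value of the target density applies to it.

Much of the literature assumes that this information is available.
Markov-chain methods~\cite{BCH} require each agent to know the cell it
occupies. Feedback laws for PDE models~\cite{EA,EB} evaluate the target
at the agent's location. Emerick, Chhatoi and Bamieh~\cite{ECB}
formalize distributed controllers as differential operators and prove
exponential stability of an error-gradient law on a fixed convex
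domain, again with local access to the target. They also formulate a
model with communicated internal states, whose study they leave open.

Other approaches remove part of this requirement. PDE-based
deployment~\cite{FK} works with preassigned indices, while the
index-free strategy of~\cite{SXLL} uses global positions. The robots
in~\cite{RCN} assemble planar shapes by localizing relative to seed
robots. Chen and Garcia de Marina~\cite{CG} need only relative
positions and a common orientation, in any dimension. They regulate
finitely many moments of a finite swarm and prove local convergence.

The closest work is that of Krishnan and Mart\'inez~\cite{KM}, who
introduced pseudo-localization for position- and index-free control of
a full density profile. They prove convergence on intervals
\cite[Theorem~4.6]{KM} and, in three stages, on simply connected planar
domains \cite[Theorems~5.3 and~5.4]{KM}. These theorems assume that the
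closed loop is well posed, that its solutions obey uniform bounds, and
that the boundary does not intersect itself. They give no rate for the
density. In the plane each stage converges asymptotically, and
switching at finite times is shown to achieve a prescribed error
\cite[Lemma~5.5]{KM}. Non-simply connected domains and constraints on
the local density are left there as open directions.

Our main result, Theorem~\ref{thm:main}, addresses both directions and
removes the restriction on the dimension. It applies to any two smooth
positive densities on bounded, connected, smooth domains of $\real^d$.
For example, an annulus can be steered to a disk, and a ball to a solid
torus. Existence, uniqueness and absence of self-intersection are
conclusions of the theorem. Convergence to a translate of the target is
exponential, with finite effort, and the preparatory stages end in
finite time. We give two gain schedules. The first is unbounded on two
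unit intervals, does not depend on the initial configuration, and keeps
the density in the smallest possible interval. The second is a constant
gain that must exceed a data-dependent threshold, and it enlarges that
interval by an arbitrarily small margin. As in the planar scheme
of~\cite{KM}, we assume a common orientation, synchronized stages and
noiseless motion. We do not need a distinguished agent at the origin.
Our laws differ from those of~\cite{KM}, they use a clock even when
$d=1$, and all our results concern the noiseless continuum model.

Several ingredients are borrowed. Pseudo-localization by heat flow and
the division into stages come from~\cite{KM}; see~\cite{OA} for
position estimation by consensus. Our density feedback has the
error-gradient form of~\cite{EA,ECB}, the feedforward term is Moser's
flux~\cite{Mo}, and the unbounded gain is a prescribed-time
gain~\cite{SWHK}. That a connected manifold can be filled by an
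embedded ball up to a null set is due to Ozols~\cite{Oz} and
Katok~\cite{Ka}; see Schlenk~\cite{Sc} for volume-preserving
embeddings. We need a version with derivative bounds, and obtain it
from a flow of the kind used in gravitational allocation~\cite{NSV}.
What is new, to our knowledge, is a deformation that joins any two such
configurations within the sharp density bounds, and its realization by
a local position-free feedback whose closed loop is a cascade of heat
equations.

Section~\ref{sec:prelim} collects notation and known results, and
Section~\ref{sec:problem} describes the problem and the approach.
Section~\ref{sec:main} contains the algorithms and their analysis. We
conclude in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}
Let $B_r$ be the open ball of radius $r$ about the origin of $\real^d$,
and let $|U|$ be the Lebesgue measure of a set $U$. We put
\[
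 z(y)=|B_{|y|}|,\qquad \ball=\{z<1\},\qquad
 \ball_\delta=\{z\le 1-\delta\}\quad(0<\delta\le1),
\]
so that $\ball$ is the ball of unit volume. We write $D$ for the
Jacobian and $d_H$ for the Hausdorff distance. Fix a smooth radial
$\psi_1\ge0$ with compact support in $B_1$, integral one and
$\psi_1(0)>0$, and let $\psi_r(y)=r^{-d}\psi_1(y/r)$.

A \emph{domain} is a bounded connected open set $M\subset\real^d$ whose
closure is a $C^\infty$ submanifold with boundary $\partial M$. Its
outward normal is $n$. We use the following standard facts. The $C^1$
norm on $\bar M$ controls the Lipschitz constant. For $r\le1$, a ball
of radius $r$ centered in $\bar M$ meets $M$ in measure at least
$cr^d$, and the $r$-neighborhood of $\partial M$ has measure at most
$Cr$. The problem $\Delta\varphi=f$, $\partial_n\varphi=0$ has a
solution in $C^\infty(\bar M)$ for every $f\in C^\infty(\bar M)$ of
mean zero.

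Let $e^{\tau\Delta}$ be the Neumann heat semigroup on $M$, and let
$\ell>0$ be the first nonzero Neumann eigenvalue. Define
\[
 \Dc=\{f\in C^\infty(\bar M): \partial_n\Delta^jf=0\text{ for all }j\ge0\},
 \qquad \|f\|_j=\|(1-\Delta)^jf\|_{L^2}.
\]
The space $\Dc$ contains the constants and $C_c^\infty(M)$.

\begin{lemma}\longthmtitle{Neumann heat flow~\cite{Lu,Ta}}\label{le:heat}
\begin{itemize}
\item[(a)] For $\tau>0$, $e^{\tau\Delta}$ maps $L^2$ continuously into
 $\Dc$. Its kernel is strictly positive on $\bar M\times\bar M$ and has
 integral one in each variable.
\item[(b)] If $f\in\Dc$, then $\|f\|_{C^i}\le C\|f\|_j$ for $2j>i+d/2$.
 If also $f$ has mean zero, then
 $\|e^{\tau\Delta}f\|_j\le e^{-\ell\tau}\|f\|_j$.
\item[(c)] If $f\in C^\infty(\bar M)$, then
 $\|e^{\tau\Delta}f\|_{C^2}\le C\tau^{-3/4}\|f\|_{C^1}$ for
 $0<\tau\le1$, and $e^{\tau\Delta}f\to f$ uniformly as $\tau\to0$.
\end{itemize}
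\end{lemma}
The bound in (c) follows from the smoothing estimate from $C^{3/4}$ to
$C^{2+1/4}$, which requires no boundary condition on $f$.

\begin{lemma}\longthmtitle{Moser's theorem~\cite{Mo,Ba}}\label{le:moser}
Two smooth positive densities of equal mass on a closed ball are
carried to one another by an orientation-preserving smooth
diffeomorphism of that closed ball.
\end{lemma}

\subsection{Continuum model of the swarm}
A \emph{configuration} is a pair $(M,\rho)$, where $M$ is a domain and
$\rho\in C^\infty(\bar M)$ is strictly positive with integral one.
Densities are extended by zero to $\real^d$. The swarm starts at
$(M_0,\rho_0)$. The agent that starts at $x\in\bar M_0$ is at
$\chi_t(x)$ at time $t$, and
\begin{equation}\label{eq:model}
 \partial_t\chi_t=v(t,\chi_t),\qquad M(t)=\chi_t(M_0),\qquad
 \partial_t\rho+\nabla\cdot(\rho v)=0\ \text{ in }M(t).
\end{equation}
The velocity $v$ is the control. Each agent stores finitely many
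variables, which form fields on $\bar M(t)$. A dot denotes the
derivative $\partial_t+v\cdot\nabla$ along an agent.

Our laws switch at finitely many times. In a \emph{solution}, $\chi_t$
is a continuous family of $C^1$ embeddings of $\bar M_0$ and every
expression in the law is defined. The density and the stored fields are
continuous except at the stated resets. All fields are smooth up to the
boundary between switching times, and from the last switching time on.
In particular, along a solution distinct agents never meet and the
boundary never touches itself.

\section{Problem description and conceptual approach}\label{sec:problem}
The objective is convergence to a target configuration $(M^*,\rho^*)$.
Without positions, this can be asked only up to translation. The agents
run the same algorithm and receive the same offline data about the
target. They share an orientation and a clock. An agent measures $\rho$
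and $\nabla\rho$, and it obtains the first and second spatial
derivatives of the stored fields by communicating with its neighbors.
A boundary agent knows that it is on the boundary and measures $n$. No
description of $M_0$ is given to the agents.

The construction in~\cite{KM} identifies the initial and target domains
with a common model domain. No such identification exists when their
topologies differ. However, convergence only requires one for a part of
the swarm whose mass tends to one. The agents therefore agree on a
small ball inside $M_0$. They then simulate a \emph{virtual swarm},
which always occupies $M_0$ and whose mass drains into this ball.

The physical swarm is the image of the virtual one under two
embeddings. The first is radial. It expands the small ball and flattens
the rest of $M_0$, holes included, into a thin shell, exactly
compensating for the drainage. The second spreads the resulting almost
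round body over the target. The physical domain may become very
irregular in the process. The agents therefore take all derivatives in
the virtual coordinates, which they can do by local measurements, and
the analysis takes place on the fixed domain $M_0$.

\section{Self-organization in $d$ dimensions}\label{sec:main}
In Stage~1, which occupies $0\le t<1$, the agents equalize their
density and localize. In Stage~2 they select the small ball. In Stage~3
they deform the swarm, and $s\ge0$ denotes the time since the start of
that stage. Stages~1 and~3 use a gain $\kappa$ given by one of two
schedules.
\begin{itemize}
\item[(P)] \emph{Prescribed time.} In Stage~1, $\kappa=(1-t)^{-2}$. In
 Stage~3, $\kappa=(1-s)^{-2}$ for $s<1$ and $\kappa=1$ for $s\ge1$.
\item[(C)] \emph{Constant gain.} In both stages, $\kappa=\mu$ for a
 constant $\mu\ge1$.
\end{itemize}
Positive constants $c,C,C_j$ may depend on the two configurations, but
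not on time or on $\mu$. We write $a_0=1/|M_0|$. The symbols $\ell$,
$\Dc$ and $e^{\tau\Delta}$ refer to $M_0$.

\subsection{Coordinates on the target domain}
The following map is computed offline and given to all agents. For
$d=1$ it is the inverse cumulative distribution function, up to
translations.

\begin{lemma}\longthmtitle{Measure-preserving coordinates}\label{le:H}
After a translation of the target, there are a smooth embedding
$H:\ball\to M^*$ and a number $K\ge0$ such that $H(0)=0$ and
\begin{equation}\label{eq:Hjac}
 (\rho^*\circ H)\det DH=1 .
\end{equation}
Moreover, for $0<\delta\le1$ and $y,y'\in\ball_\delta$,
\begin{equation}\label{eq:Hbounds}
\begin{gathered}
 |DH(y)|+|D^2H(y)|\le C\delta^{-K},\qquad
 |H(y)-H(y')|\ge c\,\delta^{K}|y-y'|,\\
 |DH(y)\,y|\le \frac{C}{1-z(y)}.
\end{gathered}
\end{equation}
If $\bar M^*$ is diffeomorphic to a closed ball, we can and do take
$K=0$ and $H$ a diffeomorphism of $\bar\ball$ onto $\bar M^*$.
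\end{lemma}

\begin{proof}
For the last assertion, pull $\rho^*$ back to $\bar\ball$ by an
orientation-preserving diffeomorphism and apply Lemma~\ref{le:moser}.
This covers $d=1$. Now let $d\ge2$ and $0\in M^*$. The map
\[
 x\mapsto\Big(\int_0^{x_1}\rho^*(u,x_2,\dots,x_d)\,du,\ x_2,\dots,x_d\Big)
\]
has Jacobian determinant $\rho^*$ near $0$. Its local inverse gives an
embedding $h:B_{3r}\to M^*$ with $h(0)=0$ and
$(\rho^*\circ h)\det Dh=1$. We take $r$ so small that
$B_{3r}\subset\ball$. We will extend $h|_{B_r}$ by conjugating two
flows.

On $\bar\ball$, consider the smooth radial field
\[
 W_0(y)=y\int_0^1(\psi_r(uy)-1)\,u^{d-1}du,\qquad
 \nabla\cdot W_0=\psi_r-1,
\]
and let $\Gamma^0_u$ be its flow. Outside $B_r$ we have
$W_0=\frac{1-z}{d\,z}\,y$, so $1-z$ decays like $e^{-u}$ along orbits
there. Hence the flow preserves $\ball$ and $\bar\ball$, backward
orbits do not leave $B_r$, and
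\begin{equation}\label{eq:entry}
 \Gamma^0_{-u}(\ball_\delta)\subset B_r\qquad\text{for }u\ge\log(1/\delta).
\end{equation}

On the target, let $\hat\psi=\psi_r\circ h^{-1}$, extended by zero.
Since $\int\rho^*\hat\psi=1$, we can solve
$\Delta\varphi=\rho^*(\hat\psi-1)$ with $\partial_n\varphi=0$. Let
$h_*W_0$ be the pushforward of $W_0$. The field
$\nabla\varphi-\rho^*h_*W_0$ is divergence free on the contractible set
$h(B_{3r})$. By the Poincar\'e lemma it equals $\nabla\cdot A$ there,
for a smooth skew-symmetric matrix field $A$. Choose
$\zeta\in C_c^\infty(h(B_{3r}))$ equal to one on $h(B_{2r})$, and
define $W$ by $\rho^*W=\nabla\varphi-\nabla\cdot(\zeta A)$. Then
\[
 W=h_*W_0\ \text{ on }h(B_{2r}),\qquad W\cdot n=0\ \text{ on }\partial M^*,
 \qquad \nabla\cdot(\rho^*W)=\rho^*(\hat\psi-1).
\]
Extend $W$ smoothly to $\real^d$ with compact support. Its flow
$\Gamma_u$ preserves $M^*$. Put
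\begin{equation}\label{eq:Hdef}
 H=\Gamma_u\circ h\circ\Gamma^0_{-u}\qquad\text{on }\Gamma^0_u(B_r),\quad u\ge0 .
\end{equation}
These sets increase to $\ball$. The definitions agree because $h$
conjugates the backward flows on $B_r$. Each is a composition of
embeddings, so $H$ is an embedding, and
$H\circ\Gamma^0_u=\Gamma_u\circ H$.

Since $H$ is injective and equals $h$ on $B_r$, we have
$\hat\psi\circ H=\psi_r$. By Liouville's formula, $\Gamma^0_u$ changes
Lebesgue measure at the same logarithmic rate at which $\Gamma_u$
changes $\rho^*dx$ along the corresponding orbit. Thus
$(\rho^*\circ H)\det DH$ is constant on orbits. It equals one on $B_r$,
which gives~\eqref{eq:Hjac}.

By Gronwall's inequality, the first two derivatives of $\Gamma_{\pm u}$
on $\real^d$, and of $\Gamma^0_{\pm u}$ on the convex set $\bar\ball$,
are at most $Ce^{Cu}$. The map $h$ is smooth and bi-Lipschitz on
$\bar B_r$. Taking $u=\log(1/\delta)$ in~\eqref{eq:entry}
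and~\eqref{eq:Hdef} proves the first line of~\eqref{eq:Hbounds} for
some $K$. The second line is clear on $B_r$. Outside $B_r$ it follows
from $DH\,W_0=W\circ H$ and the boundedness of $W$.
\end{proof}

\subsection{Pseudo-localization algorithm}
\subsubsection{Stage 1}
Each agent stores a pseudo-coordinate $X\in\real^d$, initially zero,
and applies
\begin{equation}\label{eq:stage1}
\begin{aligned}
 &v=-\kappa\,\nabla\rho/\rho,\qquad \dot X=(v\cdot\nabla)X+\kappa\Delta X
   &&\text{in }M(t),\\
 &v\cdot n=0,\qquad \partial_nX=n&&\text{on }\partial M(t).
\end{aligned}
\end{equation}
Let $\bar x$ be the centroid of $M_0$, and let $\tilde X=X-(x-\bar x)$
be the localization error.

\begin{lemma}\longthmtitle{Equalization and localization}\label{le:stage1}
Stage~1 has a unique solution, which extends to $t=1$. It satisfies
$M(t)=M_0$, $\min_{\bar M_0}\rho_0\le\rho\le\max_{\bar M_0}\rho_0$ on
$\bar M_0$, and $\int_0^1\|v\|_{C^1}dt<\infty$. At $t=1$, the functions
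$\tilde X$ and $\rho-a_0$ belong to $\Dc$ and have mean zero. They
vanish under {\rm(P)}. Under {\rm(C)},
$\|\tilde X\|_j+\|\rho-a_0\|_j\le C_je^{-\ell\mu}$ for every $j$.
\end{lemma}

\begin{proof}
Since $v\cdot n=0$, the domain is fixed. With $\tau=\int_0^t\kappa$,
equations~\eqref{eq:model} and~\eqref{eq:stage1} are Neumann heat
equations for $\rho$ and $\tilde X$. Their unique solutions are
$\rho=e^{\tau\Delta}\rho_0$ and $\tilde X=e^{\tau\Delta}(\bar x-x)$.
The stage ends at $\tau=\infty$ under (P) and at $\tau=\mu$ under (C).
Lemma~\ref{le:heat}(a),(b) gives the assertions about $\rho$ and
$\tilde X$. Interpolation and the bounds on $\rho$ give
$\|\nabla\log\rho\|_{C^1}\le C\|\rho-a_0\|_{C^2}$, which is integrable
over $0<\tau<\infty$ by Lemma~\ref{le:heat}. Hence
$\int_0^1\|v\|_{C^1}dt<\infty$, and $v$ generates a unique flow of
$C^1$ diffeomorphisms of $\bar M_0$ on $[0,1]$.
\end{proof}

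\subsubsection{Stage 2}
The agents now stand still and hold $X$ fixed. In one unit of time they
can all learn whether any of them has raised an alarm. To do so they
run
\[
 \partial_tY=\Delta Y+f\ \text{ in }M_0,\qquad
 \partial_nY=f_b\ \text{ on }\partial M_0,
\]
from $Y=0$, where $f,f_b\ge0$ are smooth and positive exactly at the
agents raising the alarm. By Duhamel's formula and positivity of the
heat kernel, at the end of the interval $Y>0$ everywhere if there is an
alarm, and $Y\equiv0$ otherwise.

Fix an enumeration of the pairs $(b,k)$ with $b\in\mathbb{Q}^d$ and $k$
a positive integer. The agents examine one pair per unit of time, using
two such alarms, and accept the first pair for which
\begin{itemize}
\item[(A1)] some agent has $|X-b|<1/k$;
\item[(A2)] no boundary agent has $|X-b|<3/k$ or $|X-b|>k$.
\end{itemize}
The inequalities are strict, so $f$ and $f_b$ can be taken to be smooth
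functions of $X$.

\begin{lemma}\longthmtitle{Agreement on an interior ball}\label{le:stage2}
Under {\rm(P)}, and under {\rm(C)} for all large $\mu$, Stage~2
terminates. The accepted pair belongs to a finite set independent of
$\mu$, and
\begin{equation}\label{eq:sandwich}
 \|\tilde X\|_{C^0}<1/k,\qquad
 B_{2/k}\subset M_0-(\bar x+b)\subset \bar B_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $(b_0,k_0)$ with
$B_{4/k_0}\subset M_0-(\bar x+b_0)\subset B_{k_0-1}$. Let $k_1$ be the
largest $k$ in the enumeration up to and including this pair. By
Lemma~\ref{le:stage1} we may assume $\|\tilde X\|_{C^0}<1/k_1$. Then
$(b_0,k_0)$ satisfies (A1) and (A2), so this pair or an earlier one is
accepted. For the accepted pair, (A2) gives $2/k\le|x-\bar x-b|\le k+1$
on $\partial M_0$. This proves the outer inclusion. The open ball of
radius $2/k$ about $\bar x+b$ misses $\partial M_0$, and it meets
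$\bar M_0$ by (A1). Being connected, it lies in $M_0$.
\end{proof}

The agents replace $X$ by $X-b$ and set $\psi=\psi_{1/k}$ and $R=k+3$.
For the analysis, we move the origin to $\bar x+b$ and place the target
so that $H(0)=0$. Thus $X=x+\tilde X$ at the end of Stage~2.

\subsection{The reference deformation}
Fix a smooth function $\vartheta$ of $s$, common to all agents, such that
\begin{equation}\label{eq:clock}
 \vartheta=0\ \text{ on }[0,2],\qquad 0\le\vartheta'\le1,\qquad
 \lim_{s\to\infty}\vartheta(s)=\infty .
\end{equation}
It sets the pace of the motion. For $\xi\in\bar B_R$ and a parameter
$a>0$, define
\begin{equation}\label{eq:params}
\begin{gathered}
 \delta=e^{-\vartheta(s)},\qquad \epsilon=\delta^{2K+1},\qquad
 \lambda=\frac{1-\delta}{1+\epsilon a|B_R|},\\
 m=(1-\epsilon)\psi+\epsilon a,\qquad
 \bar m(\xi)=d\int_0^1m(u\xi)\,u^{d-1}du,\qquad Q(\xi)=\bar m(\xi)^{1/d}\xi .
\end{gathered}
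\end{equation}
Here $\bar m(\xi)$ is the average of $m$ over $B_{|\xi|}$. Therefore
\begin{equation}\label{eq:Q}
 z(Q(\xi))=\int_{B_{|\xi|}}m\le1+\epsilon a|B_R|,\qquad \det DQ=m .
\end{equation}
Since $\lambda^d\le\lambda$, it follows that
$\lambda Q(\xi)\in\ball_\delta$.

Let $\beta:\real\to[0,1]$ be smooth, zero for $s\le1$ and one for
$s\ge3/2$. Let $S:[0,1]\to SL_d(\real)$ be a smooth path from $I$ to
$\rho^*(0)^{1/d}DH(0)$, chosen offline. Define
\begin{equation}\label{eq:G}
 G_s(\xi,a)=
 \begin{cases}
 (a/\rho^*(0))^{\beta(s)/d}\,S(\beta(s))\,\xi,& 0\le s\le2,\\[2pt]
 \lambda^{-1}H(\lambda Q(\xi)),& s\ge2 .
 \end{cases}
\end{equation}
The second line uses the classical rescaling isotopy
$\lambda^{-1}H(\lambda y)=\int_0^1DH(u\lambda y)y\,du$, which is smooth
at $\lambda=0$. Both lines equal $a^{1/d}DH(0)\xi$ for $3/2\le s\le2$,
so $G$ is smooth. For $s\le1$ it is the identity in $\xi$.

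Let $\phi\in\Dc$ solve $\Delta\phi=\psi-a_0$ on $M_0$. The right side
has mean zero by~\eqref{eq:sandwich}. Let $G^\circ_s$ and $m^\circ$
denote $G_s$ and $m$ at $a=a_0$, and define on $\bar M_0$
\[
 w^\circ=\frac{\dot\epsilon\,\nabla\phi}{m^\circ},\qquad
 v^\circ=\partial_sG^\circ_s+DG^\circ_s\,w^\circ,\qquad
 \rho^\circ=\frac{m^\circ}{\det DG^\circ_s}.
\]
Then $\partial_sm^\circ+\nabla\cdot(m^\circ w^\circ)=0$. Thus $v^\circ$
and $\rho^\circ$ are the physical velocity and density of a virtual
swarm with density $m^\circ$. Let $\rho_-$ and $\rho_+$ be the smallest
and largest of the values taken by $\rho_0$ on $\bar M_0$ and by
$\rho^*$ on $\bar M^*$.

\begin{lemma}\longthmtitle{Properties of the reference deformation}\label{le:ref}
Let $N=3K+1$.
\begin{itemize}
\item[(a)] On $\bar B_R\times[a_0/2,2a_0]$, the derivatives in
 $(\xi,a)$ of $G_s$ up to order two, and of $\partial_sG_s$ up to order
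 one, are at most $Ce^{Ns}$. Moreover,
 $|G^\circ_s(\xi)-G^\circ_s(\xi')|\ge ce^{-Ns}|\xi-\xi'|$ on $\bar B_R$.
\item[(b)] We have $\rho_-\le\rho^\circ\le\rho_+$. For $s\ge2$, $a=a_0$
 and $y=\lambda Q(\xi)$,
 \[
  \rho^\circ(\xi)=\rho^*(H(y)),\qquad |G^\circ_s(\xi)-H(y)|\le C\delta .
 \]
\item[(c)] We have $|v^\circ|\le C(1+\vartheta'\delta^{-K})$. For
 $s\ge2$, $\int_{M_0}m^\circ|v^\circ|^2\le C(\vartheta')^2\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
For $s\le2$, the maps $G_s$ form a compact family of invertible linear
maps, $w^\circ=0$, and $\rho^\circ=a_0^{1-\beta}\rho^*(0)^\beta$. Since
$a_0$ is the mean of $\rho_0$, all claims hold in this range. Let
$s\ge2$.

(a) Since $\psi(0)>0$, the function $\bar m$ is bounded below by a
positive constant for $(\epsilon,\xi,a)$ in the compact set
$[0,1]\times\bar B_R\times[a_0/2,2a_0]$. Hence $Q$ is smooth on this
set, including at $\epsilon=0$, and has bounded derivatives. When
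$\lambda\ge1/2$, the chain rule and~\eqref{eq:Hbounds} bound the
derivatives in question by $C\delta^{-K}$. When $\lambda\le1/2$,
$\vartheta$ is bounded, and the bounds hold because $G$ is a smooth
function of $(\vartheta,\xi,a)$.

The matrix $DQ$ is symmetric, with tangential eigenvalues
$\bar m^{1/d}$ and radial eigenvalue $m\,\bar m^{(1-d)/d}$. So
$DQ\ge c\epsilon I$ on the convex set $\bar B_R$, and
$|Q(\xi)-Q(\xi')|\ge c\epsilon|\xi-\xi'|$. By~\eqref{eq:Hbounds},
$G^\circ_s$ has lower Lipschitz constant at least
$c\delta^K\epsilon=c\delta^N$. Since $\delta\ge e^{-s}$, this proves (a).

(b) By~\eqref{eq:Hjac} and~\eqref{eq:Q},
$\det DG^\circ_s=\det DH(y)\det DQ=m^\circ/\rho^*(H(y))$. This gives
the formula for $\rho^\circ$ and its range. Also
$G^\circ_s-H(y)=(1-\lambda)G^\circ_s$, where $G^\circ_s$ is uniformly
bounded and $1-\lambda\le C\delta$.

(c) When $\lambda\le1/2$, we have $\delta\ge c$ and
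$|v^\circ|\le C\vartheta'$, which suffices. Let $\lambda\ge1/2$. Then
\[
 \partial_sG^\circ_s=\frac{\dot\lambda}{\lambda^2}\big(DH(y)y-H(y)\big)
  +\dot\epsilon\,DH(y)\,\partial_\epsilon Q .
\]
We have $|\dot\lambda|\le C\vartheta'\delta$,
$|\dot\epsilon|\le C\vartheta'\epsilon$ and
$\epsilon\delta^{-K}\le\delta$. Hence~\eqref{eq:Hbounds} gives
\[
 |\partial_sG^\circ_s|\le \frac{C\vartheta'\delta}{1-z(y)}\le C\vartheta',
 \qquad
 |DG^\circ_s\,w^\circ|\le C\vartheta'\delta^{-K}\frac{\epsilon}{m^\circ}.
\]
Since $m^\circ\ge\epsilon a_0$, the pointwise bound follows. For the
integral we use $dy=\lambda^dm^\circ d\xi$ in the first term:
\[
 \int_{M_0}m^\circ|v^\circ|^2\le C(\vartheta')^2
 \Big(\delta^2\int_0^{1-\delta}\frac{dz}{(1-z)^2}
   +\delta^{-2K}\int_{M_0}\frac{\epsilon^2}{m^\circ}\Big)
 \le C(\vartheta')^2\big(\delta+\delta^{-2K}\epsilon\big).
\]
Finally, $\delta^{-2K}\epsilon=\delta$ by~\eqref{eq:params}.
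\end{proof}

\subsection{Distributed density control law and analysis}
\subsubsection{Stage 3}
Besides $X$, each agent stores scalars $a$ and $\Phi$, which estimate
$a_0$ and $\phi$. At $s=0$ it sets $a$ equal to its measured density
and sets $\Phi=0$. It forms
\begin{equation}\label{eq:local}
 P=G_s(X,a)-X,\qquad F=(I-D_xP)^{-1},\qquad \sigma=\rho\det F,\qquad
 \bnabla=F^{\top}\nabla,\qquad \bDelta=\bnabla\cdot\bnabla .
\end{equation}
Here $P$ is the agent's displacement from its virtual position, and
$D_xP$ is the spatial Jacobian of this field. The control law is
\begin{equation}\label{eq:law}
\begin{aligned}
 w&=\frac1\sigma\Big[\dot\epsilon\,\bnabla\Phi
      -\kappa\,\bnabla\big(\sigma-(1-\epsilon)\psi(X)\big)\Big],\\
 \dot X&=(w\cdot\bnabla)X+\kappa\bDelta X,\\
 \dot a&=w\cdot\bnabla a+\kappa\bDelta a,\\
 \dot\Phi&=w\cdot\bnabla\Phi+\kappa\big(\bDelta\Phi+a-\psi(X)\big),\\
 v&=w+\partial_sG_s+(D_\xi G_s-I)\dot X+(\partial_aG_s)\,\dot a ,
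\end{aligned}
\end{equation}
with the derivatives of $G_s$ evaluated at $(X,a)$. The last line says
that $v=w+\dot P$. With $\nu=F^\top n$, the boundary agents impose
\begin{equation}\label{eq:bc}
 (\nu\cdot\bnabla)X=\nu,\qquad
 \nu\cdot\bnabla a=\nu\cdot\bnabla\Phi=\nu\cdot w=0 .
\end{equation}
The lines of~\eqref{eq:law} are evaluated in order, and they use only
the information listed in Section~\ref{sec:problem}. For $s\le1$ we
have $P=0$ and $\epsilon=1$, and this interval serves to compute
$\Phi$. We count $s=1$ as the last switching time.

\begin{lemma}\longthmtitle{Reduction to heat equations}\label{le:reduce}
In any solution of Stage~3, the map $\xi=x-P$ is a diffeomorphism of
$\bar M(t)$ onto $\bar M_0$. As functions of $(s,\xi)$, the fields
satisfy
\begin{equation}\label{eq:cascade}
\begin{aligned}
 \partial_sX&=\kappa\Delta X,&\qquad
 \partial_s\Phi&=\kappa\big(\Delta\Phi+a-\psi(X)\big),\\
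 \partial_sa&=\kappa\Delta a,&
 \partial_s\sigma&=\kappa\Delta\big(\sigma-(1-\epsilon)\psi(X)\big)
   -\dot\epsilon\,\Delta\Phi
\end{aligned}
\end{equation}
in $M_0$, with $\partial_nX=n$ and
$\partial_na=\partial_n\Phi=\partial_n(\sigma-(1-\epsilon)\psi(X))=0$.
Conversely, a smooth solution of this system yields a solution of
Stage~3 whenever $\sigma>0$, $a>0$, $|X|<R$, and the maps
\[
 T_s(\xi)=\xi+G_s(X,a)-X
\]
are embeddings of $\bar M_0$. In that case
\begin{equation}\label{eq:physical}
 M(t)=T_s(M_0),\qquad \rho\circ T_s=\frac{\sigma}{\det DT_s},\qquad
 v\circ T_s=\partial_sT_s+DT_s\,w .
\end{equation}
\end{lemma}

\begin{proof}
For $s\le1$ we have $\xi=x$ and $v\cdot n=w\cdot n=0$, so $M(t)=M_0$.
For $s\ge1$ we have $D_x\xi=F^{-1}$ and $\dot\xi=v-\dot P=w$. Hence
$\xi$ is constant along the flow of $v-Fw$. Since
$Fw\cdot n=w\cdot\nu=0$, this field has the same normal component as
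$v$. Its flow from $s=1$ is therefore a diffeomorphism of $\bar M_0$
onto $\bar M(t)$, with inverse $\xi$.

By the chain rule, $\bnabla$ is the gradient in $\xi$, and $\nu$ is an
outward normal vector of $M_0$. The agents have density $\sigma$ and
velocity $w$ in the variable $\xi$. So the dot becomes
$\partial_s+w\cdot\nabla_\xi$, and
$\partial_s\sigma+\nabla_\xi\cdot(\sigma w)=0$. Substituting
\eqref{eq:law} and~\eqref{eq:bc} gives~\eqref{eq:cascade} and its
boundary conditions.

Conversely, define $w$ on $\bar M_0$ by the first line
of~\eqref{eq:law}, with $\bnabla=\nabla_\xi$. It is smooth and tangent
to the boundary, so its flow consists of diffeomorphisms of $\bar M_0$
and transports $\sigma$. Move the agents by this flow followed by
$T_s$, and carry the fields to $\bar M(t)$ by $T_s$. Then $P=x-T_s^{-1}(x)$
and $F=DT_s$, whose determinant is positive by continuity in $s$. The
same identities now give~\eqref{eq:law}, \eqref{eq:bc}
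and~\eqref{eq:physical}.
\end{proof}

\begin{lemma}\longthmtitle{Tracking of the reference deformation}\label{le:track}
Assume either {\rm(P)} with $\eta=0$, or {\rm(C)} with $\eta>0$ and
$\mu$ sufficiently large. Then Stage~3 has a unique solution for all
$s\ge0$. For $s\le1$, its velocity is bounded and
$\rho_-\le\rho\le\rho_+$ on $\bar M(t)$. For $s\ge1$,
\begin{equation}\label{eq:track}
 |T_s-G^\circ_s|+|\rho\circ T_s-\rho^\circ|+|v\circ T_s-v^\circ|
 \le\eta\,e^{-s}\qquad\text{on }\bar M_0 .
\end{equation}
\end{lemma}

\begin{proof}
Taken in the order $X,a,\Phi,\sigma$, the equations
in~\eqref{eq:cascade} are linear heat equations with known forcing.
With Lemma~\ref{le:reduce}, this proves uniqueness. Put
\[
 \tilde X=X-\xi,\quad \tilde a=a-a_0,\quad \tilde\Phi=\Phi-\phi,\quad
 q=\sigma-m^\circ,\quad g=\psi(X)-\psi(\xi).
\]
Both $\tilde X$ and $\tilde a$ follow the Neumann heat flow, from
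mean-zero data in $\Dc$. By Lemma~\ref{le:heat}(a)
and~\eqref{eq:sandwich}, at all times $a>0$, $|\tilde X|<1/k$ and
$|X|<R$. It also follows that $g$ is supported in a fixed compact
subset of $B_{2/k}\subset M_0$, so $g\in\Dc$. Using
$\Delta\phi=\psi-a_0$ and $\partial_sm^\circ=-\dot\epsilon\Delta\phi$,
we obtain
\begin{equation}\label{eq:errors}
 \partial_s\tilde\Phi=\kappa(\Delta\tilde\Phi+\tilde a-g),\qquad
 \partial_sq=\kappa\Delta q-\kappa(1-\epsilon)\Delta g
   -\dot\epsilon\,\Delta\tilde\Phi .
\end{equation}
The boundary conditions are homogeneous Neumann conditions, and the
initial values are $\tilde\Phi=-\phi$ and $q=\tilde a$. Duhamel's
formula gives smooth solutions with values in $\Dc$, and $q$ has mean
zero. For $s\le1$, $T_s$ is the identity and $\rho=\sigma$ continues
the heat flow of Stage~1. It is constant under (P) and smooth on
$[0,1]\times\bar M_0$ under (C). This proves the claims for $s\le1$.

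Under (P), the errors $\tilde X,\tilde a,g$ vanish identically, and
$q=0$ for $s\le1$. Since $\int_0^1\kappa\,ds=\infty$, the function
$\tilde\Phi$ converges in $\Dc$ to a constant as $s\uparrow1$.
By~\eqref{eq:errors}, it stays constant afterwards and $q$ stays zero.
Thus $T_s=G^\circ_s$, $\sigma=m^\circ$ and $w=w^\circ$.
Lemmas~\ref{le:ref}(a) and~\ref{le:reduce} finish this case.

Under (C), put $\tau=\mu s$. Lemmas~\ref{le:heat}(b)
and~\ref{le:stage1}, with the chain rule for $g$, give
\[
 \|\tilde X\|_j+\|\tilde a\|_j+\|g\|_j\le C_je^{-\ell\tau}\qquad(j\ge0).
\]
By Duhamel's formula, the mean-zero part of $\tilde\Phi$ has
$\|\cdot\|_j$ norm at most $C_j(1+\tau)e^{-\ell\tau}$. Since
$|\dot\epsilon|/\mu\le2K+1$, a second application gives
$\|q\|_j\le C_j(1+\tau)^2e^{-\ell\tau}$. Writing
$E(s)=\mu e^{-\ell\mu s/2}$, we conclude that
\begin{equation}\label{eq:E}
 \mu\big(\|\tilde X\|_{C^2}+\|\tilde a\|_{C^2}+\|g\|_{C^1}
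   +\|\nabla\tilde\Phi\|_{C^0}+\|q\|_{C^1}\big)\le CE(s).
\end{equation}
This also bounds $\partial_s\tilde X=\mu\Delta\tilde X$ and
$\partial_s\tilde a=\mu\Delta\tilde a$. Since $N$ does not depend on
$\mu$,
\begin{equation}\label{eq:small}
 \sup_{s\ge1}e^{(3N+1)s}E(s)\longrightarrow0\qquad\text{as }\mu\to\infty .
\end{equation}

Let $s\ge1$ and let $\mu$ be large, so that $a\in[a_0/2,2a_0]$. We have
$T_s=G_s(\xi+\tilde X,a_0+\tilde a)-\tilde X$. The mean value theorem,
Lemma~\ref{le:ref}(a) and~\eqref{eq:E} yield
\[
 \|T_s-G^\circ_s\|_{C^1}+\|\partial_s(T_s-G^\circ_s)\|_{C^0}\le Ce^{Ns}E(s).
\]
By~\eqref{eq:small}, the Lipschitz constant of $T_s-G^\circ_s$ on
$\bar M_0$ is less than half the lower Lipschitz constant $ce^{-Ns}$ of
$G^\circ_s$. Hence $T_s$ is an embedding, and
\[
 \Big|\frac{\det DT_s}{\det DG^\circ_s}-1\Big|\le Ce^{2Ns}E(s).
\]
Since $m^\circ\ge a_0e^{-Ns}$, we also have
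$|\sigma/m^\circ-1|\le Ce^{Ns}E(s)\le1/2$. Thus Lemma~\ref{le:reduce}
provides a global solution. Finally, $|w^\circ|\le C$ and
\[
 \sigma(w-w^\circ)=\dot\epsilon\,\nabla\tilde\Phi
   -\mu\nabla\big(q-(1-\epsilon)g\big)-q\,w^\circ,
\]
so $|w-w^\circ|\le Ce^{Ns}E(s)$. By~\eqref{eq:physical}, the left side
of~\eqref{eq:track} is at most $Ce^{3Ns}E(s)$. The estimate now follows
from~\eqref{eq:small}.
\end{proof}

\subsubsection{Convergence of the closed loop}
We can now combine the three stages.

\begin{theorem}\longthmtitle{Convergence to the desired configuration}\label{thm:main}
Let $d\ge1$. Let $\rho_0$ and $\rho^*$ be probability densities that
are smooth and strictly positive on the closures of bounded, connected,
smooth domains $M_0,M^*\subset\real^d$. Let $\vartheta$
satisfy~\eqref{eq:clock}, and put $\delta=e^{-\vartheta(s)}$. Run
Stages~1--3 in either of the following ways:
\begin{itemize}
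\item with schedule {\rm(P)}, which does not depend on $(M_0,\rho_0)$,
 in which case set $\eta=0$;
\item with schedule {\rm(C)} and $\mu\ge\mu_0$, where
 $\eta\in(0,\rho_-)$ is given and the threshold $\mu_0$ depends on
 $\eta$ and the two configurations.
\end{itemize}
Then Stage~2 ends in finite time, and the closed loop has a unique
solution for all $t\ge0$. In particular, every $\chi_t$ is an
embedding. After a translation of the target, the following hold.
\begin{itemize}
\item[(i)] For all $t\ge0$, $\ \rho_--\eta\le\rho\le\rho_++\eta$ on $\bar M(t)$.
\item[(ii)] For $s\ge2$ and $1\le p<\infty$,
\[
 d_H(\bar M(t),\bar M^*)\le C\delta^{1/d},\qquad
 \|\rho-\rho^*\|_{L^p(\real^d)}\le C\delta^{1/p},\qquad
 \sup_{M(t)\cap M^*}|\rho-\rho^*|\le C\delta .
\]
\item[(iii)] The control effort
 $\int_0^\infty(\int\rho|v|^2)^{1/2}dt$ is finite, and
 $\int\rho|v|^2\le C\delta$ for $s\ge2$. For $s\ge1$,
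 $|v|\le C(1+\vartheta'\delta^{-K})$ on $\bar M(t)$.
\item[(iv)] If $\bar M^*$ is diffeomorphic to a closed ball, then
 $d_H(\partial M(t),\partial M^*)\le C\delta$ for $s\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Termination, existence and uniqueness follow from
Lemmas~\ref{le:stage1}, \ref{le:stage2} and~\ref{le:track}. Together
with Lemma~\ref{le:ref}(b), these lemmas also give (i).

For (ii), let $x=T_s(\xi)\in\bar M(t)$, and let $y$ be as in
Lemma~\ref{le:ref}(b). Since $e^{-s}\le\delta$, that lemma
and~\eqref{eq:track} give
\begin{equation}\label{eq:close}
 H(y)\in M^*,\qquad |x-H(y)|\le C\delta,\qquad
 |\rho(t,x)-\rho^*(H(y))|\le C\delta .
\end{equation}
As $\rho^*$ is Lipschitz on $\bar M^*$, the uniform estimate follows.
Also $M(t)$ lies within distance $C\delta$ of $M^*$, so
$|M(t)\setminus M^*|\le C\delta$. Both densities have mass one, and
therefore
\[
 \|\rho-\rho^*\|_{L^1}=2\int(\rho-\rho^*)_+
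 \le2\int_{M(t)\cap M^*}|\rho-\rho^*|+2\int_{M(t)\setminus M^*}\rho
 \le C\delta .
\]
The $L^p$ estimate follows from this and (i). If a point of $\bar M^*$
is at distance $r$ from $M(t)$, then $\rho=0$ on the open ball of
radius $r$ about it. Hence
$c\min(r,1)^d\le\|\rho-\rho^*\|_{L^1}\le C\delta$. Since $r$ is bounded
by~\eqref{eq:close}, we get $r\le C\delta^{1/d}$. This proves (ii).

For (iii), the pointwise bound follows from Lemma~\ref{le:ref}(c)
and~\eqref{eq:track}. The proof of Lemma~\ref{le:track} shows that
$\sigma\le2m^\circ$ for $s\ge1$. Hence, for $s\ge2$,
\[
 \Big(\int\rho|v|^2\Big)^{1/2}=\Big(\int_{M_0}\sigma|v\circ T_s|^2\Big)^{1/2}
 \le C\vartheta'e^{-\vartheta/2}+\eta e^{-s}.
\]
The right side is integrable in $s$ and is at most $C\delta^{1/2}$.
Before $s=2$, the effort is finite by Lemma~\ref{le:stage1} and the
bounds on $v$ in Stage~3.

For (iv), let $\xi\in\partial M_0$. Then $B_{|\xi|}$ contains the
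support of $\psi$, so~\eqref{eq:Q} gives
$z(y)\ge\lambda^d(1-\epsilon)\ge1-C\delta$. Thus $y$ is within
$C\delta$ of the point $\hat y$ where the ray through $\xi$ meets
$\partial\ball$. Since $H$ is Lipschitz on $\bar\ball$,
\eqref{eq:close} gives $|T_s(\xi)-H(\hat y)|\le C\delta$. Every ray
from the origin meets $\partial M_0$. So, as $\xi$ ranges over
$\partial M_0$, the points $H(\hat y)$ cover $\partial M^*$ and the
points $T_s(\xi)$ cover $\partial M(t)$.
\end{proof}

\begin{corollary}\longthmtitle{Rates and speed limits}\label{co:rates}
Under the hypotheses of Theorem~\ref{thm:main}, almost every agent
travels a finite distance. If $\vartheta'=1$ for large $s$, all the
errors in {\rm(ii)} and the kinetic energy decay exponentially in $t$.
If in addition $\bar M^*$ is diffeomorphic to a closed ball, the speeds
in Stage~3 are uniformly bounded. For any target with $K>0$, there is a
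choice of $\vartheta$ for which the speeds in Stage~3 are uniformly
bounded and $\delta=O(t^{-1/K})$.
\end{corollary}

\begin{proof}
The mean distance traveled is $\int_0^\infty\int\rho|v|\,dt$, which is
finite by (iii) and the Cauchy--Schwarz inequality. If $\vartheta'=1$
for large $s$, then $\delta=O(e^{-t})$. For a target diffeomorphic to a
ball, $K=0$ in (iii). For the last claim, let
$\vartheta'=\beta(s-1)e^{-K\vartheta}$ with $\vartheta(0)=0$. Then
$\vartheta'\delta^{-K}\le1$ and $e^{K\vartheta}=Ks+O(1)$.
\end{proof}

Intervals and smooth simply connected planar domains have closures
diffeomorphic to balls. For these targets, which are the shapes
treated in~\cite{KM}, we therefore obtain exponential convergence of
the domain, its boundary and the density, with bounded speeds in
Stage~3.

\subsubsection{Interpretation and sharpness}
The domain $M(t)$ keeps the topology of $M_0$ at every finite time. The
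change occurs only in the limit. Unwanted holes are flattened, and new
holes form as parts of the swarm approach each other across gaps that
close asymptotically. The walls of these gaps belong to
$\partial M(t)$, which is why (iv) is stated only for targets
diffeomorphic to a ball. Even for those targets, we do not claim that
the boundary normals converge.

Two aspects of Theorem~\ref{thm:main} cannot be improved. First, the
target must be connected. The sets $\bar M(t)$ are compact and
connected under any continuous motion, and so is their Hausdorff limit.
Second, the interval $[\rho_-,\rho_+]$ obtained under (P) is the
smallest possible. A closed interval that contains the density on
$\bar M(t)$ for all $t$ contains the values of $\rho_0$. By $L^1$
convergence, it also contains those of $\rho^*$. Thus the law respects
every constant lower or upper limit on the density that the initial and
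target configurations both satisfy.

\section{Conclusions}\label{sec:concl}
We have shown that a noiseless continuum swarm with a common
orientation and clock, but without positions, indices or a leader, can
self-organize between any two smooth connected configurations, up to
translation and in any dimension. The closed loop has a unique global
solution, converges exponentially, and respects the sharp density
bounds, exactly with prescribed-time gains and up to a margin with a
large constant gain.

Several questions remain open. We have not proved convergence of a
finite-agent discretization, which must account for layers thinner than
the spacing between agents. Nor have we treated noise, to which the
exact tests of Stage~2 are sensitive. We also do not know whether a
single bounded gain can serve all initial configurations, or whether
bounded speeds and an exponential rate can be combined for every
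target.

\end{document}
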